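# Self-Repairing Sparse Neighborhood Graphs: Exact Search, Construction Cost and Truncation in Doubling Metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph indexes such as DiskANN insert a point by searching the current graph, pruning the candidates found and adding reverse edges. Every neighbor list that grows past a truncation parameter $R$ is pruned again. The standard guarantees for the Sparse Neighborhood Graph (SNG) concern a different graph, in which each point is pruned once against the whole dataset. We analyze the search-based construction with two changes: searches stop by a distance test, and a vertex at which a search stalls is linked to the nearest neighbor found. The pruning rule is unchanged, and no edge is protected from it.

Fix a pruning parameter $1<\alpha\le2$. Take any $n$ points of doubling dimension $d$ and aspect ratio $\Delta$, inserted in random order, and a suitable $R=2^{O(d)}\log(2\Delta)$. With probability at least $1-1/n$, the graph answers every $k$-nearest neighbor query exactly and is built with $n\cdot O(\log n)^d\log^2(2\Delta)$ distance evaluations. Each search reaches a $3/2$-approximate neighbor in $O(\log(2\Delta))$ steps plus one per stall. At most $nR$ stalls occur over the lifetime of the index, however many queries it serves. Without the repair step, the same construction takes quadratic time with constant probability on a planar dataset. We also show that this algorithm needs $R$ exponential in $d$ and logarithmic in $\Delta$.

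## 1 Introduction

Nearest neighbor search asks for the $k$ points of a dataset $P$ that are closest to a query $q$. Many widely used solutions store a directed graph on $P$ and traverse it best-first from an entry point [2–4]. They keep degrees small with the SNG rule of Arya and Mount [5], which discards a candidate neighbor when a neighbor already chosen is sufficiently close to it.

There are two ways to apply this rule. The *exhaustive* construction prunes each point against all the others. It takes at least quadratic time, and for $\alpha>1$ it has worst-case guarantees in doubling metrics [6]. The *search-based* construction, which is the one deployed, takes its candidates from a search of the partly built graph. It then adds reverse edges and prunes any list that exceeds $R$. Indyk and Xu [6] gave planar datasets on which it empirically needs linear query time, and asked whether a comparably fast procedure can have worst-case guarantees.

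Our starting point is the work of Ma et al. [1] on choosing $R$. They study pruning as a stochastic process, model each insertion search as costing $O(R\log n)$, and arrive at a rule with $R$ proportional to $\log n$. They leave open the extension of their search bound beyond uniform data. Their analysis concerns the exhaustive graph, so its use for the search-based construction is an assumption.

Two difficulties stand in the way of proving such a cost model. First, a list may be pruned many times. An edge is dropped in favor of a second edge, the second in favor of a third, and eventually nothing points in the original direction. Second, a new point gives reverse edges only to the neighbors it keeps. These need not be the vertices at which its search was slow.

We show that the first effect cannot destroy correctness when $\alpha>1$ and searches stop by a distance test. The second effect can make the construction quadratic, and one extra step removes it. After each search, every vertex on the route that has no out-neighbor near the answer receives an edge to the answer. We call such a vertex a *stall* and the new edge a *repair*.

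Our contributions follow. Throughout, $1<\alpha\le 2$, the construction makes one pass from an empty graph, and
$$R_0=3\Big(\frac{640\,\alpha}{\alpha-1}\Big)^d\big(1+\lfloor\log_2\Delta\rfloor\big).$$
The first three items take $R=\lceil R_0\rceil$. They hold for every dataset, with probability at least $1-1/n$ over the insertion order.

- **Exact search survives repeated pruning** (Theorem 1). At all times, every query is answered exactly.
- **The number of repairs is bounded** (Theorem 2). A search sees a $3/2$-approximate neighbor after $O(\log(2\Delta))$ expansions plus its number of stalls. The construction and any sequence of queries, even an adaptive one, stall at most $nR$ times in total. Certifying the exact answer additionally costs the number of points within a constant multiple of the $k$-th neighbor distance.
- **Construction is near-linear** for fixed $\alpha$ and $d$ and polynomial $\Delta$ (Theorem 3).
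- **The cost model of [1] holds for the modified algorithm on regular distributions** (Theorem 4). These include all densities bounded above and below on a convex body or a compact manifold. With $R=\Theta(\log n)$, an insertion costs $O(R\log n)$ on average.
- **The size of $R$ and the repair step are needed** for this algorithm (Proposition 1 and Theorem 5).

Our search bounds are amortized, and an individual query can be slow. The constants are exponential in $d$ and are not tuning advice.

Section 2 gives the algorithm and Section 3 the basic tools. Sections 4 and 5 prove the connectivity and search bounds. Section 6 treats construction cost and the choice of $R$, and Section 7 gives the quadratic example. Section 8 discusses related work and Section 9 concludes.

## 2 The $k$-NN Problem and Sparse Neighborhood Graphs

### 2.1 Problem Formulation

Let $(X,D)$ be a metric space and let $P\subset X$ have $n\ge2$ points. Scale the metric so that the smallest distance in $P$ is $1$. The *aspect ratio* $\Delta$ is then the diameter of $P$. We say that $P$ has *doubling dimension* at most $d$, where $d\ge1$, if every subset of $P$ can be split into at most $2^d$ sets of at most half its diameter. Queries are arbitrary points of $X$.

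For a finite set $Y$, let $r_k(q,Y)$ be the $k$-th smallest distance from $q$ to $Y$, with $r_k=\infty$ if $|Y|<k$. Define the *local count*
$$W_{k,\gamma}(q,Y)=\big|\{y\in Y: D(q,y)\le\gamma\, r_k(q,Y)\}\big|.$$
We omit $Y$ when it is the current vertex set. A vertex within distance $c\,r_1(q)$ of $q$ is a *$c$-approximate neighbor*.

Besides $\alpha\in(1,2]$ and the integer $R$, the algorithm has a progress parameter $B\ge2$. The results quoted in the introduction use $B=2$, for which $R_0=3S$ in the notation of Table 1.

**Table 1: Notation**

| Symbol | Value | Role |
|---|---|---|
| $\ell$ | $1+\lfloor\log_2\Delta\rfloor$ | number of distance scales |
| $\varepsilon$ | $(\alpha-1)/(4\alpha)\le 1/8$ | pruning margin; $1/\alpha=1-4\varepsilon$ |
| $\Gamma,\ \Lambda$ | $2/\varepsilon,\ \ 1+4/\varepsilon$ | detour factors |
| $\gamma_0$ | $10/\varepsilon$ | stopping factor for queries |
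| $\eta$ | $\varepsilon/(10B)$ | precision of the stall test |
| $S$ | $(8/\eta)^d\ell$ | slots per vertex |
| $H$ | $1+\lfloor\log_B(3\Delta)\rfloor$ | bound on productive steps |

### 2.2 GreedySearch with a Distance-Based Stop

We use best-first search with the stopping rule of Al-Jazzazi et al. [7]. The entry point $s$ is fixed, and ties are broken by any fixed rule.

**Algorithm 1: Search$(q,k,\gamma)$**

1. Set $\mathit{Seen}=\{s\}$ and $V=\emptyset$.
2. While $\mathit{Seen}\setminus V$ is nonempty, let $v$ be its point closest to $q$.
   - If $D(q,v)>\gamma\,r_k(q,\mathit{Seen})$, leave the loop.
   - Otherwise *expand* $v$: add $v$ to $V$ and add $N_{\rm out}(v)$ to $\mathit{Seen}$.
3. Return $V$. The answer consists of the $k$ points of $V$ closest to $q$.

The order of expansions does not depend on $k$ or $\gamma$. The usual GreedySearch, which retains only the $L$ closest seen points, follows the same order for its first $L$ expansions. Indeed, fewer than $L$ seen points are ahead of the next vertex at each of those steps.

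**Definition 1 (Route and stall).** Let $p^*$ be the first vertex expanded among those of $V$ closest to $q$. The *route* is the set of vertices expanded before $p^*$. A route vertex $v$ is a *stall* if no $w\in N_{\rm out}(v)$ satisfies $D(w,p^*)\le\eta D(v,p^*)$. The number of stalls is denoted $F(q)$.

### 2.3 Sparse Neighborhood Graph Construction

The pruning procedure is the standard one [1, 2].

**Algorithm 2: SNG-Prune$(p,U)$**

Scan $U$ in increasing distance from $p$. Keep $x$ unless it is *blocked* by a point $u$ already kept, meaning that $\alpha D(u,x)\le D(p,x)$. Stop once $R$ points are kept, and return the kept points.

The operation **Link**$(v,x)$ adds $x$ to $N_{\rm out}(v)$. If the list now has more than $R$ entries, it *overflows* and is replaced by SNG-Prune$(v,N_{\rm out}(v))$.

The construction starts with the single vertex $p_1=s$, which may be any data point, and inserts $p_2,\dots,p_n$. Write $P_t=\{p_1,\dots,p_t\}$. Insertions use search parameters $K\ge 1$ and $\gamma$.

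**Algorithm 3: Insert$(p)$**

1. Set $V=$ Search$(p,K,\gamma)$.
2. **Repair:** call Link$(v,p^*)$ for each stall $v$.
3. Set $N_{\rm out}(p)=$ SNG-Prune$(p,V)$.
4. Call Link$(u,p)$ for each $u\in N_{\rm out}(p)$.

Apart from step 2 and the stopping rule, this is the incremental Vamana insertion [2, 8]. A *query* runs Search$(q,k,\gamma_0)$ followed by step 2. Queries may be interleaved with insertions. Out-degrees are at most $R$ between operations, and nothing is stored except the graph.

## 3 Framework Setup: Slots and Anchors

**Slots.** We divide the possible neighbors of a vertex into classes whose members are nearly interchangeable. The classes are used only in the analysis. The packing argument is that of [6, Lemma 3.3].

**Lemma 1 (Slots).** *For $v\in P$ and $0<\theta\le1$, the set $P\setminus\{v\}$ can be partitioned into at most $(8/\theta)^d\ell$ parts, called $\theta$-slots, such that $D(x,y)\le\theta D(v,x)$ whenever $x$ and $y$ share a part. If $\theta\le1/\alpha$, a pruned list of $v$ contains at most one point of each $\theta$-slot.*

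*Proof.* For $0\le j<\ell$, the set $\{x\in P:2^j\le D(v,x)<2^{j+1}\}$ has diameter at most $2^{j+2}$. Halving $\lceil\log_2(4/\theta)\rceil$ times splits it into at most $(8/\theta)^d$ parts of diameter at most $\theta2^j$. When $\theta\le1/\alpha$, a kept point blocks the rest of its part. ∎

Consequently, if $R\ge(8\alpha)^d\ell$, the early stop in Algorithm 2 has no effect. Every candidate $x$ of $p$ then has a kept point $u$, possibly $x$ itself, with
$$D(p,u)\le D(p,x)\qquad\text{and}\qquad D(u,x)\le D(p,x)/\alpha.\tag{1}$$
The parameter $R$ still decides when lists are pruned again.

**Anchors.** Let $\delta_K(p_t)=r_K(p_t,P_{t-1})$, so that $\delta_K(s)=\infty$. A point with large $\delta_K$ searched a large ball when it was inserted. We need such points everywhere and at every scale.

**Definition 2 (Anchored order).** For $\lambda\ge1$, an insertion order is *$(K,\lambda)$-anchored* if for every $x\in P$ and $r>0$ there is a point $y$, inserted no later than $x$, with $D(x,y)\le r$ and $\delta_K(y)\ge r/\lambda$.

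**Lemma 2 (Random orders are anchored).** *Let $p_1=s$ and let the remaining points be in uniformly random order. With probability at least $1-1/n$, the order is $(K,\lambda)$-anchored for every $K\ge1$, where $\lambda=\lceil3\log_2n\rceil$.*

*Proof.* Let the *parent* of $p_t$ be its nearest point in $P_{t-1}$, with ties broken by a fixed ordering of $P$. Reveal the insertion order backwards. Given $p_t,\dots,p_n$ with $t\ge2$, the parent of $p_t$ is determined, while the order of $P_{t-1}\setminus\{s\}$ is still uniform. So the parent's index is either $1$ or uniform on $\{2,\dots,t-1\}$. Continue revealing until the parent appears, and repeat.

Let $u_i+1$ be the index of the $i$-th ancestor of $p_t$, with $u_i=0$ once $s$ is reached. We have shown that $2^iu_i$ is a supermartingale. Hence $\Pr(u_\lambda\ge1)\le n2^{-\lambda}\le n^{-2}$. With probability at least $1-1/n$, every point therefore reaches $s$ in at most $\lambda$ parent steps.

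Given $x$ and $r$, follow parents from $x$ to the first point $y$ with $\delta_1(y)\ge r/\lambda$. This takes at most $\lambda$ steps, each shorter than $r/\lambda$, so $D(x,y)\le r$. Finally, $\delta_K(y)\ge\delta_1(y)$. ∎

## 4 Connectivity Bounds of the Truncated SNG

**Overview.** Repeated pruning may remove every edge of a vertex that makes direct progress toward some target. Theorem 1 shows that the following weaker property is never lost.

**Definition 3 (Local connectivity).** A graph is *locally connected* if for all vertices $a,b$ it has a directed path from $a$ to $b$ whose vertices lie within distance $\Gamma D(a,b)$ of $b$.

### 4.1 Edges under Repeated Pruning

**Lemma 3 (Replacement chains).** *Let $R\ge(8\alpha)^d\ell$, and suppose that the edge $v\to w$ was present at some moment. At every later time there are vertices $w=w_0,w_1,\dots,w_m$ such that $v\to w_m$ is present and, for all applicable $i$,*
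$$D(v,w_i)\le D(v,w),\qquad D(w_{i+1},w_i)\le D(v,w)/\alpha .$$

*Proof.* Start with $m=0$. Whenever a pruning removes $v\to w_m$, append the kept point supplied by (1). ∎

The chain can be long. What matters is that it stays in one ball and that each link is shorter than the original edge by a fixed factor.

### 4.2 Search in a Locally Connected Graph

**Lemma 4 (Frontier).** *Run Search$(q,k,\gamma')$ on a locally connected graph, with $\gamma'\ge\Lambda$.*

1. *If $a$ has been seen and the vertex $b$ has not been expanded, then some seen, unexpanded vertex is within $\Lambda\max\{D(q,a),D(q,b)\}$ of $q$.*
2. *At termination, every vertex within $(\gamma'/\Lambda)\,r_k(q)$ of $q$ has been expanded.*

*Proof.* Take the path from $a$ to $b$ given by Definition 3. Its first unexpanded vertex has been seen. Its distance from $q$ is at most $D(q,b)+\Gamma(D(q,a)+D(q,b))$. Since $\Lambda=1+2\Gamma$, part 1 follows.

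For part 2, let $b$ be unexpanded at termination. Let $a$ be the closest seen vertex and put $\hat r=r_k(q,\mathit{Seen})$. By part 1 the search ended through the distance test, and
$$\gamma'\hat r<\Lambda\max\{D(q,a),D(q,b)\}.$$
Since $\Lambda D(q,a)\le\gamma'\hat r$, the maximum is $D(q,b)$. Thus $D(q,b)>(\gamma'/\Lambda)\hat r\ge(\gamma'/\Lambda)r_k(q)$. ∎

### 4.3 Main Connectivity Bound

**Theorem 1.** *Let $1<\alpha\le2$ and $R\ge(8\alpha)^d\ell$. Suppose that the order is $(K,\lambda)$-anchored and that $\gamma\ge6\lambda/\varepsilon^2$. Then the graph is locally connected after every insertion and every query. In particular, every query returns the exact $k$ nearest vertices. This holds with or without the repair step.*

*Proof.* We use induction on the operations, so Lemma 4 applies to every search made so far. For the current graph we use a second induction on $\rho=D(a,b)$, which takes finitely many values. The case $\rho=0$ is trivial.

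*Step 1: an edge once joined the two neighborhoods.* Definition 2 with $r=\varepsilon\rho$ gives current vertices $a'$ and $b'$ within $\varepsilon\rho$ of $a$ and $b$ respectively, both with $\delta_K\ge\varepsilon\rho/\lambda$. They are distinct, and
$$D(a',b')\le\sigma:=(1+2\varepsilon)\rho.$$
Let $x$ be the one inserted later and $y$ the other. By Lemma 4, the insertion of $x$ expanded every earlier point within distance
$$\frac{\gamma}{\Lambda}\,\delta_K(x)\ge\frac{6\rho}{4+\varepsilon}\ge\sigma .$$
So $y$ was a candidate. By (1), $x$ kept a point $u$ with $D(x,u)\le\sigma$ and $D(u,y)\le\sigma/\alpha$. Both $x\to u$ and $u\to x$ were then added.

Put $(v,w)=(x,u)$ if $x=a'$, and $(v,w)=(u,x)$ if $x=b'$. In both cases $v\to w$ was present at some moment, and
$$D(v,w)\le\sigma,\qquad D(a',v)\le\sigma/\alpha,\qquad D(w,b')\le\sigma/\alpha .$$

*Step 2: its replacement still joins them.* Take the chain of Lemma 3 and consider the sequence
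$$a,\ a',\ v,\ w_m,\ w_{m-1},\ \dots,\ w_0,\ b',\ b .$$
The pair $(v,w_m)$ is a current edge. Every other consecutive pair is at distance at most $(1-2\varepsilon)\rho$, because $\varepsilon\le1-2\varepsilon$ and
$$\sigma/\alpha=(1+2\varepsilon)(1-4\varepsilon)\rho\le(1-2\varepsilon)\rho .$$
By the induction on distance, each such pair is joined by a directed path that stays within $\Gamma(1-2\varepsilon)\rho$ of its last vertex.

We have $D(v,b)\le\sigma/\alpha+(1+\varepsilon)\rho\le2\rho$ and $D(v,w_i)\le\sigma$. Hence all terms of the sequence are within $4\rho$ of $b$. The concatenated walk from $a$ to $b$ stays within $4\rho+\Gamma(1-2\varepsilon)\rho=\Gamma\rho$ of $b$, as required.

Exactness follows from Lemma 4, since $\gamma_0\ge\Lambda$. ∎

## 5 Search Bounds

Local connectivity does not limit the number of vertices on a path. The repair step supplies that limit. Every repair fills an empty slot. Pruning can empty slots again, but only after many more edges have been added than there are slots to empty.

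**Theorem 2.** *Assume the hypotheses of Theorem 1, let $R\ge3S$, and use the repair step. Consider a search Search$(q,k,\gamma')$ made by an insertion or a query.*

1. *It expands at most $H+F(q)+W_{k,\gamma'}(q)$ vertices.*
2. *Within its first $H+F(q)+1$ expansions it sees a $(1+1/B)$-approximate neighbor of $q$.*
3. *Over all insertions and any sequence of queries, of any length and chosen adaptively,*
$$\sum F(q)\le3nS .$$

*Proof.* Let $\delta=r_1(q)$. In both kinds of search $\gamma'\ge\gamma_0\ge2\Lambda$. By Theorem 1 and Lemma 4, $D(q,p^*)=\delta$.

*Progress along the route.* Consider the moment just before a route vertex $v$ is expanded. Let $a$ be the closest seen vertex and put $b=D(q,a)$. We have $b>\delta$, since otherwise the next vertex expanded would be $p^*$. Thus $a\ne p^*$, which gives $b+\delta\ge1$. Lemma 4 applied to $a$ and $p^*$ gives $D(q,v)\le\Lambda b$.

If $v$ is not a stall, expanding it reveals a vertex $w$ with
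$$D(q,w)-\delta\le\eta D(v,p^*)\le\eta(\Lambda+1)b\le\frac{b}{2B},\tag{2}$$
where we used $\Lambda+1\le5/\varepsilon$.

Call the expansion *productive* if $v$ is not a stall and $b\ge2\delta$. Then $b\le2(b-\delta)$, so by (2) the excess $b-\delta$ drops by a factor of at least $B$. The excess never increases and starts at $D(q,s)-\delta\le\Delta$. Before a productive expansion it is at least $(b+\delta)/3\ge1/3$. Hence there are at most $H$ productive expansions.

*Part 1.* A route vertex that is neither a stall nor productive has $b<2\delta$, so it lies within $2\Lambda\delta\le\gamma' r_k(q)$ of $q$. So does $p^*$.

Now consider a later expansion. If some vertex within $r_k(q)$ of $q$ is still unseen, apply Lemma 4 to $p^*$ and that vertex. It places the expanded vertex within $\Lambda r_k(q)$ of $q$. Otherwise $r_k(q,\mathit{Seen})=r_k(q)$, and the stopping rule places it within $\gamma' r_k(q)$. All these vertices are counted by $W_{k,\gamma'}(q)$.

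*Part 2.* If the route has at most $H+F(q)$ vertices, then $p^*$ is expanded in time. Otherwise one of the first $H+F(q)+1$ route vertices is neither a stall nor productive. For it $b<2\delta$, and (2) gives $D(q,w)\le(1+1/B)\delta$.

*Part 3.* Fix the $\eta$-slots of every point of $P$. Each point has at most $S$ of them. Since $\eta\le1/\alpha$, a pruned list has at most $S$ entries. Let $e(v)$ be the number of slots of $v$ that contain no out-neighbor of $v$, and define
$$\Phi=\sum_{v\text{ inserted}}\Big(e(v)+\tfrac12\max\{0,\ |N_{\rm out}(v)|-S\}\Big).$$
We treat an edge addition and the pruning it may trigger as separate events. There are four kinds of event.

- A new vertex, together with its pruned list, raises $\Phi$ by at most $S$.
- A reverse edge raises $\Phi$ by at most $1/2$. Each insertion adds at most $S$ of them.
- A repair $v\to p^*$ lowers $\Phi$ by at least $1/2$. The slot of $p^*$ was empty, because any $w$ in it satisfies $D(w,p^*)\le\eta D(v,p^*)$. So $e(v)$ falls by $1$, while the other term rises by at most $1/2$.
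- Pruning an overflowing list does not raise $\Phi$. The list shrinks from $R+1>3S$ entries to at most $S$. So the second term falls by more than $S$, while $e(v)$ rises by at most $S$.

The potential starts at $0$, is never negative, and gains at most $3nS/2$ in total. There are therefore at most $3nS$ repairs, one for each stall. ∎

Part 3 is a mistake bound in the sense of online learning. The usual conversion [20] turns it into a guarantee for a read-only index. The query distribution need not resemble the data.

**Corollary 1 (Frozen index).** *Build the graph under the hypotheses of Theorem 2. Let $\nu$ be any distribution on $X$, let $0<\beta<1$, and put $m=\lceil3nS/\beta\rceil$. Choose $T$ uniformly from $\{0,\dots,m-1\}$, run $T$ independent queries from $\nu$, and freeze the graph.*

*With probability at least $1-\beta$ over this training and a fresh $q\sim\nu$, we have $F(q)=0$. In that case the usual GreedySearch with list size $H+1$ sees a $(1+1/B)$-approximate neighbor within $H+1$ expansions. With list size $H+W_{k,\gamma_0}(q)$ it returns the exact $k$ nearest neighbors.*

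*Proof.* The fresh query is distributed as query number $T+1$ in a run of $m$ independent queries. By part 3, $\mathbb E F(q)\le3nS/m\le\beta$. Apply Markov's inequality, parts 1 and 2, and the comparison of the two searches in Section 2.2. ∎

## 6 Truncation Parameter Optimization

### 6.1 Complexity Analysis

It remains to bound the local counts. A query far from all the data can have $W=n$, but data points have small counts on average. The argument is a reverse-neighbor count of the kind used by Clarkson [12].

**Lemma 5 (Local counts).** *For every insertion order, every $k\ge1$ and every $\gamma\ge1$, both of the sums*
$$\sum_{t=2}^nW_{k,\gamma}(p_t,P_{t-1})\qquad\text{and}\qquad\sum_{p\in P}W_{k,\gamma}(p,P\setminus\{p\})$$
*are at most $nk(16\gamma)^d\ell$.*

*Proof.* Fix $v$ and its $1/(2\gamma)$-slots. Suppose that $k+1$ points of one slot all count $v$, and let $p$ be the last one inserted. The other $k$ are within $D(v,p)/(2\gamma)$ of $p$. The $k$-th neighbor distance $r$ used for $p$ in either sum thus satisfies $D(v,p)\le\gamma r\le D(v,p)/2$, which is impossible. So $v$ is counted at most $k$ times per slot. ∎

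By the second bound, a query held out at random from a population has expected local count at most $k(160/\varepsilon)^d\ell$ at $\gamma_0$. Here $d$ and $\ell$ refer to that population.

**Theorem 3.** *Under the hypotheses of Theorem 2, the construction together with any queries $q_1,\dots,q_m$ uses*
$$O\Big(R\Big[nS+nK(16\gamma)^d\ell+\sum_{j=1}^m\big(H+W_{k,\gamma_0}(q_j)\big)\Big]\Big)$$
*distance evaluations.*

*In particular, take a random order, $K=1$, $B=2$, $R=\lceil R_0\rceil$ and $\gamma=6\lceil3\log_2n\rceil/\varepsilon^2$. For every dataset, with probability at least $1-1/n$, the conclusions of Theorems 1 and 2 hold and the construction uses at most $n(C_\alpha\log n)^d\ell^2$ distance evaluations. The constant $C_\alpha$ depends only on $\alpha$.*

*Proof.* We have $H\le\ell+3\le S$. By Theorem 2 and Lemma 5, the total number of expansions is at most a constant times the bracket. Each expanded vertex accounts for $O(R)$ evaluations in the search, the stall test and the pruning of the new point's candidates.

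Link is called at most $4nS$ times: at most $nS$ times for reverse edges and $3nS$ times for repairs. A list needs at least $R+1-S\ge2R/3$ additions before each overflow. So there are at most $6nS/R$ overflows. Each costs $O(RS)$ evaluations, for a total of $O(nS^2)$, which is within the bound. The last claim follows from Lemma 2. ∎

The factor $(\log n)^d$ comes from Lemma 2, which allows arbitrarily uneven data. It can be avoided for the distributions usually studied. Call a probability measure $\mu$, whose support is scaled to diameter $1$, *regular* if there are constants $c_1,c_2,h>0$ such that
$$c_1r^h\le\mu\{y:D(x,y)\le r\}\le c_2r^h$$
for all $x$ in the support and all $0<r\le1$.

**Theorem 4.** *Fix $1<\alpha\le2$ and a regular measure $\mu$. There are constants $\gamma$ and $C_R$ with the following property. Insert $n$ independent samples from $\mu$ by Algorithm 3, with $B=2$, $K=\lceil18\ln n\rceil$ and $R=\lceil C_R\ln n\rceil$.*

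1. *With probability $1-O(1/n)$, all queries are answered exactly at all times, and the construction uses $O(n\log n)$ expansions and $O(nR\log n)$ distance evaluations.*
2. *Let $t$ be uniform on $\{1,\dots,n-1\}$ and freeze the graph on $P_t$, with no training queries. For a fresh $q\sim\mu$ and $k\le K$, Search$(q,k,\gamma_0)$ expands $O(\log n)$ vertices in expectation.*

The proof is in Appendix A.

### 6.2 Optimization Principle

The value $R_0$ is sufficient, and it can be computed from upper bounds on $d$ and $\Delta$. We now consider larger and smaller values.

**Larger $R$.** For $R\ge R_0$ we may take $B=2(R/R_0)^{1/d}$, which makes $3S=R$. If $R\ge R_0^2$, this gives
$$H=O\Big(1+\frac{d\log\Delta}{\log R}\Big).$$
For fixed $d$, polynomial $\Delta$ and $R\le n$, this order is optimal among all graphs with a fixed entry point. Fewer than $2R^j$ vertices are within $j$ edges of $s$, so half of the data points need at least $\log_R(n/4)$ expansions to be seen. Each expansion costs up to $R$ evaluations, so the resulting bound $RH$ favors keeping $R$ near $R_0$.

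**Smaller $R$.** Exactness itself can fail.

**Proposition 1.** *Let $1<\alpha\le2$, $K=1$ and $\gamma\ge1$, and let $d\ge2$ and $m\ge1$ be integers. There is a dataset of doubling dimension at most $d$ and aspect ratio at most $\gamma2^{m+1}$, with an entry point $s$, for which the following holds. For every $R\le2^{d-2}m$ and every order starting at $s$, Algorithm 3 leaves some point unreachable from $s$.*

*Proof.* Give each point $x$ a weight $|x|$, and set $D(x,y)=|x|+|y|$ for $x\ne y$. Take $s$ of weight $0$, a point $z$ of weight $\gamma2^m$, and $2^{d-2}$ points of weight $2^j$ for each $0\le j<m$.

In a subset of diameter $A>0$, the points of weight at most $A/4$ form a set of diameter at most $A/2$. The remaining weights lie in $(A/4,A]$, which allows at most $2^{d-1}+1$ points. So the doubling dimension is at most $d$.

The nearest neighbor of every inserted point is $s$. Hence all routes are empty, and every point keeps $s$. A point $x\ne z$ never expands $z$, because its stopping radius is $\gamma|x|<D(x,z)$. When $z$ is inserted, $s$ blocks every other candidate. So only $s$ ever has an edge to $z$.

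No neighbor of $s$ blocks another, so each overflow at $s$ drops a farthest neighbor. More than $R$ points are offered to $s$. Therefore $z$ is dropped. ∎

In this example $n=2^{d-2}m+2$. For fixed $\alpha$ and $d$, and $\gamma$ as in Theorem 3, we have $m=(1-o(1))\log_2\Delta$. The worst-case truncation parameter of this algorithm is therefore $2^{\Theta(d)}\log\Delta$ for fixed $\alpha$ and large $\Delta$.

## 7 Reverse Edges Alone Do Not Suffice

The next example uses a decoy cluster, an idea from the hard instances of Indyk and Xu [6].

**Theorem 5.** *Fix $1<\alpha\le2$. Run Algorithm 3 without step 2, in random order, with $K=1$, $\gamma=6\lceil3\log_2n\rceil/\varepsilon^2$ and any $R\ge(8\alpha)^d\ell$. For each $n$ divisible by $4$, there are $n$ points in the Euclidean plane, with $\Delta=O(n\log n)$, and an entry point for which the following holds with probability at least $1/16-o(1)$. The construction makes at least $n^2/100$ expansions, and a quarter of the data points need at least $n/4$ expansions to be found in the final graph.*

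*Proof.* The algorithm is scale invariant, so we do not normalize. Let $\omega=1/(2\gamma)$, which is less than $0.002$. Form four clusters $A,A',Z,Y$, each with $n/4$ equally spaced points on a horizontal segment of length $\omega$. The segments start at $(0,0)$, $(0,1)$, $(1,3)$ and $(10,0)$ respectively. Up to an error of $\omega$, the distances between clusters are:

| $AA'$ | $A'Z$ | $AZ$ | $ZY$ | $AY$ | $A'Y$ |
|---|---|---|---|---|---|
| $1$ | $\sqrt5$ | $\sqrt{10}$ | $\sqrt{90}$ | $10$ | $\sqrt{101}$ |

Since $\omega\le\varepsilon^2/12$, a neighbor of $p$ in its own cluster never blocks a candidate in another cluster.

Choose $s\in A$. With probability at least $1/16-o(1)$, all of the following hold:

- $p_2\in A'$ and $p_3\in Z$;
- the order is anchored, so Theorem 1 applies;
- the first half of the order contains at least $n/10$ points of $A$, and the second half contains at least $n/10$ points of $Y$.

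We show by induction that *no edge leads from $A$ to $Z\cup Y$, and none leads from $A'$ to $Y$.* Overflows only delete edges, so it is enough to examine the edges created for a new point $p$.

- **$p\in A$.** The stopping radius is at most $\gamma\omega=1/2$ from the start. All candidates lie in $A$.
- **$p\in A'$.** A vertex of $A'$ is seen before any vertex of $Z\cup Y$. From then on the stopping radius is at most $1/2$. All candidates lie in $A\cup A'$.
- **$p\in Z$.** The nearest neighbor lies in $A'\cup Z$ and is expanded. By the induction hypothesis, some vertex of $A'$ is therefore expanded. The closest such candidate is kept, and it blocks all of $A$.
- **$p\in Y$.** The nearest neighbor lies in $Z\cup Y$, so some vertex of $Z$ is expanded. The closest such candidate is kept. It blocks all of $A\cup A'$, because $2(\sqrt{10}+\omega)<10-\omega$.

This proves the claim. A search for a point of $Y$ must therefore leave $A$ through $A'$. Every vertex of $A'$ is farther from that point than every vertex of $A$. Moreover, the current vertices of $A$ induce a strongly connected subgraph, by local connectivity and $\Gamma\omega<1/2$. So the search first expands all current vertices of $A$. Both bounds follow. ∎

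With the repair step and $R=\lceil R_0\rceil$, Theorem 3 builds an index for this dataset with $n\log^{O(1)}n$ distance evaluations.

## 8 Related Work

**Analysis of pruned graphs.** Indyk and Xu [6] proved that the exhaustive graph has degree $O((4\alpha)^d\log\Delta)$. They also showed that greedy search on it approaches approximation ratio $(\alpha+1)/(\alpha-1)$ in logarithmically many steps, for each individual query. Zhang et al. [9] study the effect of pruning such a graph again with a smaller $\alpha$. Theorem 1 allows any number of prunings, starting from candidates found by search. Maghrebi et al. [10] analyze exhaustive and degree-capped graphs under local uniformity assumptions. Bhamidi et al. [11] analyze HNSW-like hierarchies on point processes. We take our question and cost model from Ma et al. [1], but our proofs do not use their results.

**Search in doubling metrics.** Efficient indexes for doubling metrics have long been known [12–14], and some are graphs whose bounds do not depend on $\Delta$ [15]. These structures are designed for their analysis, and we do not improve their asymptotic bounds. Our contribution is a guarantee for an index built by its own searches and maintained by ordinary SNG pruning under a degree cap. Random insertion order and exchangeable queries were used by Clarkson [12]. Local connectivity is a directed form of the weak spanner property [16]. The stopping rule is from Al-Jazzazi et al. [7], who prove it exact on navigable graphs. Lemma 4 needs only local connectivity.

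**Adding edges from searches.** The idea of learning edges from past searches is not new. Sandberg and Clarke [17] rewire vertices on a greedy route toward its destination, and FANNG [18] adds an edge when a traversal fails. NGFix and REWEAVE [19] adapt a vector index to its query workload. What Theorem 2 adds is a bound on the total number of repairs, valid for every workload, although the repaired edges can be pruned like any others.

## 9 Conclusions

A distance-based stop and one repair step give the search-based SNG construction provable guarantees on arbitrary doubling data inserted in random order. The margin $\alpha>1$ keeps the graph locally connected under repeated pruning, which makes search exact. The spare room below the truncation parameter pays for the repairs, which makes routes short in the amortized sense. For fixed $\alpha$, the value $R=2^{\Theta(d)}\log\Delta$ is sufficient and, for this algorithm, necessary in the worst case.

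We have not treated deletions or measured practical speed. It also remains open whether the construction with a fixed list size and no repairs is fast on uniform data.

## References

[1] X. Ma, Z. Zhou, C. Zhou, Z. Shang, G. Li, Z. Ma. Sparse neighborhood graph-based approximate nearest neighbor search revisited: Theoretical analysis and optimization. arXiv:2509.15531, 2025.

[2] S. J. Subramanya, Devvrit, R. Kadekodi, R. Krishnaswamy, H. V. Simhadri. DiskANN: Fast accurate billion-point nearest neighbor search on a single node. NeurIPS, 2019.

[3] Y. Malkov, D. Yashunin. Efficient and robust approximate nearest neighbor search using hierarchical navigable small world graphs. IEEE TPAMI, 2020.

[4] C. Fu, C. Xiang, C. Wang, D. Cai. Fast approximate nearest neighbor search with the navigating spreading-out graph. PVLDB, 2019.

[5] S. Arya, D. Mount. Approximate nearest neighbor queries in fixed dimensions. SODA, 1993.

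[6] P. Indyk, H. Xu. Worst-case performance of popular approximate nearest neighbor search implementations: Guarantees and limitations. NeurIPS, 2023.

[7] Y. Al-Jazzazi, H. Diwan, J. Gou, C. Musco, C. Musco, T. Suel. Distance adaptive beam search for provably accurate graph-based nearest neighbor search. arXiv:2505.15636, 2025.

[8] A. Singh, S. J. Subramanya, R. Krishnaswamy, H. V. Simhadri. FreshDiskANN: A fast and accurate graph-based ANN index for streaming similarity search. arXiv:2105.09613, 2021.

[9] T. Zhang, A. Padaki, J. Liang, Z. Ives, E. Waingarten. Prune, don't rebuild: Efficiently tuning α-reachable graphs for nearest neighbor search. arXiv:2602.08097, 2026.

[10] S. Faghfoor Maghrebi, N. Eslami, N. Dayan. A power law in logarithm's clothing: On the scalability of graph-based vector search. arXiv:2609.02143, 2026.

[11] S. Bhamidi, S. Dhara, L. Schroeder, C. Stegehuis. The geometry of hierarchical navigation: Accuracy and query cost for point process input. arXiv:2610.12312, 2026.

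[12] K. Clarkson. Nearest neighbor queries in metric spaces. Discrete & Computational Geometry, 1999.

[13] R. Krauthgamer, J. Lee. Navigating nets: Simple algorithms for proximity search. SODA, 2004.

[14] A. Beygelzimer, S. Kakade, J. Langford. Cover trees for nearest neighbor. ICML, 2006.

[15] J. Giliberti, S. Har-Peled, J. Sauer, A. Vakilian. Graph-based nearest-neighbor search without the spread. arXiv:2602.06633, 2026.

[16] C. Schindelhauer, K. Volbert, M. Ziegler. Geometric spanners with applications in wireless networks. Computational Geometry, 2007.

[17] O. Sandberg, I. Clarke. The evolution of navigable small-world networks. arXiv:cs/0607025, 2006.

[18] B. Harwood, T. Drummond. FANNG: Fast approximate nearest neighbour graphs. CVPR, 2016.

[19] Dynamically detect and fix hardness for efficient approximate nearest neighbor search. arXiv:2510.22316, 2025. M. Li, N. Koudas, R. Mittal. REWEAVE: Online learning for workload-adaptive HNSW indexes. arXiv:2611.16060, 2026.

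[20] N. Littlestone. From on-line to batch learning. COLT, 1989.

## Appendix A. Proof of Theorem 4

All constants depend only on $\mu$ and $\alpha$. We keep the scaling in which the support has diameter $1$.

**Dimension and aspect ratio.** A volume packing argument bounds the doubling dimension of the support by a constant. Two samples are within distance $n^{-3/h}$ with probability at most $c_2n^{-3}$. Hence, with probability $1-O(1/n)$, the quantities $\ell$, $S$ and $H$ are all $O(\log n)$. On this event $R\ge3S$ when $C_R$ is large enough.

**Neighbor distances.** Put $a_u=(K/u)^{1/h}$. Choose $c\le1\le C$ with $c_2c^h\le1/2$ and $c_1C^h\ge2$. Set
$$\lambda=2^{1/h}C/c,\qquad\gamma=6\lambda/\varepsilon^2,\qquad C'=2c_2(\gamma C)^h .$$
For $1\le u<t\le n$, consider the following statements.

- (a) $r_K(p_t,P_u)\ge ca_u$.
- (b) If $u\ge K$, then $r_K(p_t,P_u)\le Ca_u$.
- (c) At most $C'K$ points of $P_u$ are within $\gamma Ca_u$ of $p_t$.

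Given $p_t$, the number of points of $P_u$ in a fixed ball around $p_t$ is binomial. Since $c_2\ge1$, the upper bound on the measure of a ball holds for all radii. The mean is therefore at most $K/2$ for the ball in (a), and at most $C'K/2$ for the ball in (c). Statement (b) is trivial if $Ca_u\ge1$, and otherwise its ball has mean at least $2K$.

By Chernoff bounds, each statement fails with probability at most $e^{-K/6}\le n^{-3}$. So all of them hold simultaneously with probability $1-O(1/n)$.

**The order is $(K,\lambda)$-anchored.** Let $x=p_t$ and $r>0$. If $r\ge1$, take $y=s$. Otherwise let $u=\lceil K(C/r)^h\rceil$. Then $u\ge K$ and
$$2^{-1/h}r\le Ca_u\le r.$$
If $t\le u$, take $y=x$. If $t>u$, statement (b) gives $y\in P_u$ with $D(x,y)\le r$. In both cases $y=p_j$ for some $j\le\min(t,u)$. Either $j=1$ and $\delta_K(y)=\infty$, or (a) gives
$$\delta_K(y)\ge ca_{j-1}\ge ca_u\ge r/\lambda.$$

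**Part 1.** Theorems 1 and 2 now apply. By (b) and (c), every insertion with $t>K$ has local count at most $C'K$. Earlier insertions have local count at most $K$. The total number of expansions is thus at most
$$nH+3nS+nC'K=O(n\log n).$$
The accounting in the proof of Theorem 3 gives $O(nR\log n)$ distance evaluations.

**Part 2.** The graph on $P_t$ together with a fresh query has the same distribution as that graph together with $p_{t+1}$. Since $k\le K$ and $\gamma_0\le\gamma$, the expansions of Search$(p_{t+1},k,\gamma_0)$ form an initial segment of those made when $p_{t+1}$ is inserted. On the event of part 1, their number averages $O(\log n)$ over $t$. The complementary event contributes at most $n\cdot O(1/n)$ to the expectation. ∎
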